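# AdaBoost Can Miss the Maximum Margin from Every Initial Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost is known to have trajectories along which the margin stays below its maximum. We show that this failure can be global. For every $\rho\in(0,1)$ and $\varepsilon>0$ we construct a finite set of binary weak classifiers, closed under negation, whose maximum margin is at least $\rho$. On this set, optimal AdaBoost has asymptotic margin at most $\Upsilon(\rho)+\varepsilon$ from *every* positive initial weighting and under *every* tie-breaking rule. Here $\Upsilon(\rho)$ is the margin that Rätsch and Warmuth proved AdaBoost always attains, about $\rho/2$ for small $\rho$. Our bound holds even for the mean margin, so averaging several runs does not help.

The same set is a worst case, to within $\varepsilon$, for all step size rules that do not exceed AdaBoost's step. This gives a necessary and sufficient condition for a step size schedule to maximize the margin.

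**Keywords:** boosting, AdaBoost, margins, global dynamics, step sizes

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a weighted vote of "weak" classifiers. It keeps a weight on each training example, asks a weak learning algorithm for a classifier with small weighted error, and then moves weight toward that classifier's mistakes. The margin theory of Schapire et al. (1998) relates the test error of the vote to its margins on the training set. One would therefore like to know how AdaBoost's margin compares with the largest attainable margin $\rho$.

Schapire et al. showed that AdaBoost asymptotically attains at least $\rho/2$. Rätsch and Warmuth (2005) raised this guarantee to
$$\Upsilon(\rho)=\frac{-\ln(1-\rho^2)}{\ln\big((1+\rho)/(1-\rho)\big)}.$$
In the other direction, Rudin, Daubechies and Schapire (2004, Theorem 7) found an $8\times 8$ example on which AdaBoost can converge to margin $1/3$ although $\rho=3/8$. This happens in the "optimal" case, where the best weak classifier is selected at every iteration. Rudin, Schapire and Daubechies (2007) later showed that margins arbitrarily close to $\Upsilon(\rho)$ occur when the weak learning algorithm may make non-optimal choices. Other work on the dynamics includes the conditional convergence theorems of Belanich and Ortiz (2012) and the example of Wang (2026), in which optimal AdaBoost, started from uniform weights, approaches no cycle.

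These counterexamples describe particular trajectories. Indeed, Rudin et al. (2004) point out that their matrix has other initial conditions from which AdaBoost does reach the maximum margin. This leaves open whether the failure is an accident of initialization, to be cured by restarting or by a well-chosen initial weighting.

A similar question arises for step sizes. Small steps give nearly maximal margins (Zhang and Yu, 2005; Telgarsky, 2013), and Freund, Grigas and Mazumder (2013) give a guarantee for each sequence of steps. The lower bounds of Freund (1995), Klein and Young (2015) and Grønlund et al. (2019) show that many iterations can be necessary. They do not restrict what happens on a fixed training set as the number of iterations tends to infinity.

We answer both questions with one construction. Given $\rho$ and $\varepsilon$, we produce a matrix with maximum margin at least $\rho$ on which **every** trajectory of optimal AdaBoost satisfies
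$$\Upsilon(\rho)\le\liminf\,(\text{minimum margin})\le\limsup\,(\text{mean margin})\le\Upsilon(\rho)+\varepsilon .$$
Thus the freedom to choose the initial weights and break ties does not improve the worst-case guarantee at all. Moreover, suppose that AdaBoost's steps are shortened in any way, even adaptively and with full knowledge of the matrix, so long as their sum diverges. Then the margin on this same matrix is asymptotically given, to within $\varepsilon$, by an explicit function of the steps alone.

Since we must treat all trajectories, we do not look for cycles. Our weak classifiers resemble independent biased coins, as in the finite-horizon bounds of Freund and of Klein and Young. That resemblance is lost if the weights concentrate on atypical examples. To prevent this, we offer the weak learning algorithm a small reward for making extra mistakes. An optimal learner accepts the offer on examples of low weight, and those examples then regain weight. The learner's own greed thus keeps nearly all weights above a floor. With this floor we can compare the weights with a different product distribution on each stretch of time. This last step adapts the relative entropy analysis of Freund and Schapire (1999) and the use of a weight floor for tracking by Herbster and Warmuth (1998).

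Sections 2 and 3 fix notation and record properties of the weight update. Section 4 defines the matrix. Section 5 establishes the floor, and Section 6 shows that the floor limits the decrease of the loss. Section 7 proves the main theorem, and Section 8 applies it to step size schedules.

## 2. Notation and the Algorithms Considered

Given examples $(\mathbf x_i,y_i)$, $i=1,\dots,m$, and binary weak classifiers $h_1,\dots,h_n$, let $M_{ij}=y_ih_j(\mathbf x_i)\in\{-1,1\}$. Write $\Delta_m$ for the probability simplex. The *edge* of column $j$ under $\mathbf d\in\Delta_m$ is $(\mathbf d^T\mathbf M)_j$, and its *error* is $(1-(\mathbf d^T\mathbf M)_j)/2$. By the minimax theorem, the maximum margin is
$$\rho(\mathbf M)=\max_{\boldsymbol\lambda\in\Delta_n}\min_i(\mathbf M\boldsymbol\lambda)_i=\min_{\mathbf d\in\Delta_m}\max_j(\mathbf d^T\mathbf M)_j .$$
We consider only matrices with $0<\rho(\mathbf M)<1$.

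For $\delta\ge0$, a **$\delta$-run** starts from any $\mathbf d_1\in\Delta_m$ with positive entries. For $t=1,2,\dots$ it does the following.

1. Select any column $j_t$ whose error $\xi_t$ under $\mathbf d_t$ is at most $1+\delta$ times the smallest error. Its edge is $r_t=1-2\xi_t$.
2. Select any step with $0<\alpha_t\le\tanh^{-1}r_t+\delta$.
3. Set $d_{t+1,i}=d_{t,i}\,e^{-\alpha_tM_{ij_t}}/Z_t$, where $Z_t$ normalizes the weights.

A *run* is a $0$-run. *Optimal AdaBoost* is a run with $\alpha_t=\tanh^{-1}r_t$. We allow $\delta>0$ so that our conclusions will not depend on exact optimization.

Put $\boldsymbol\lambda_{T+1}=\sum_{t\le T}\alpha_t\mathbf e_{j_t}$ and $s_T=\|\boldsymbol\lambda_{T+1}\|_1=\sum_{t\le T}\alpha_t$. As in Rudin et al. (2007), a classifier and its negation are separate columns with nonnegative coefficients. The *margin* and the *mean margin* after $T$ iterations are
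$$\mu_T=\min_i\frac{(\mathbf M\boldsymbol\lambda_{T+1})_i}{s_T},\qquad \bar\mu_T=\frac1m\sum_i\frac{(\mathbf M\boldsymbol\lambda_{T+1})_i}{s_T}\ \ge\ \mu_T .$$

The initial condition will enter our bounds only through
$$\Lambda=1+\max_i\ln(1/d_{1,i}).$$
Starting from a nonzero coefficient vector $\boldsymbol\lambda_1$ amounts to taking $d_{1,i}\propto e^{-(\mathbf M\boldsymbol\lambda_1)_i}$ and adding a fixed vector to the output. The added vector has no effect on the limits when $s_T\to\infty$.

## 3. The Iterated Map for General Step Sizes

Let $g_t=-\ln Z_t$ be the decrease in the logarithm of the exponential loss. Then $g_t=\varphi_{r_t}(\alpha_t)$, where
$$\varphi_r(\alpha)=-\ln(\cosh\alpha-r\sinh\alpha)=\int_0^\alpha\tanh(\tanh^{-1}r-x)\,dx .$$
For $0<r<1$ we also need the truncated function
$$\psi_r(\alpha)=\varphi_r\big(\min\{\alpha,\tanh^{-1}r\}\big)=\int_0^\alpha\tanh\big((\tanh^{-1}r-x)_+\big)\,dx. \tag{1}$$
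It satisfies $0\le\psi_r(\alpha)\le\alpha$. It is concave and vanishes at zero, so it is subadditive. Its largest value is $\Upsilon(r)\tanh^{-1}r$. In particular $\Upsilon(r)$ is the average of $\tanh$ over $[0,\tanh^{-1}r]$, and so $\Upsilon$ is increasing.

The first lemma is the standard margin guarantee, in the form that we will match.

**Lemma 1** *If $\rho(\mathbf M)\ge\rho>0$, every run satisfies*
$$\mu_T\ge\frac{\sum_{t\le T}\psi_\rho(\alpha_t)}{s_T}-\frac\Lambda{s_T}.$$
*Optimal AdaBoost also satisfies $\mu_T\ge\Upsilon(\rho)-\Lambda/s_T$.*

**Proof** We have $1\ge d_{T+1,i}=d_{1,i}\exp\big(\sum_{t\le T}g_t-(\mathbf M\boldsymbol\lambda_{T+1})_i\big)$, so $s_T\mu_T\ge\sum_{t\le T} g_t-\Lambda$. Since $r_t\ge\rho$ and $\alpha_t\le\tanh^{-1}r_t$, we have $g_t=\psi_{r_t}(\alpha_t)\ge\psi_\rho(\alpha_t)$. For AdaBoost's step, $g_t=\Upsilon(r_t)\alpha_t\ge\Upsilon(\rho)\alpha_t$. ■

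Skewed weights can produce very small errors and very large steps. The next estimates remain useful in that situation. Write $\kappa_t=\ln(1/\xi_t)$ and $c=\rho/5$.

**Lemma 2** *If $\rho(\mathbf M)\ge\rho>0$ and $\delta\le\rho/5$, every $\delta$-run satisfies*
$$c\,\alpha_t\le g_t\le\alpha_t,\qquad \alpha_t-g_t\le\min\{1,\,4\alpha_t/\kappa_t\},\qquad\alpha_t\le\kappa_t .$$

**Proof** Drop the index $t$ and put $\gamma=\tanh^{-1}r$. From $\xi\le(1+\delta)(1-\rho)/2$ we get $r\ge4\rho/5$, so $\delta\le r/4\le\gamma/4$. Concavity of $\tanh$ on $[0,\gamma]$ gives $\varphi_r(\gamma+\delta)\ge\gamma r/2-\delta^2/2\ge15\gamma r/32$. Concavity of $\varphi_r$ then gives
$$\frac g\alpha\ge\frac{\varphi_r(\gamma+\delta)}{\gamma+\delta}\ge\frac{3r}8\ge c .$$

Next, $\alpha-g=\ln(1-\xi+\xi e^{2\alpha})\ge0$. Since $\xi e^{2\alpha}\le e^{2\delta}$, this is at most $\ln(1+e^{2/5})<1$, which also gives the bound $4\alpha/\kappa$ when $4\alpha>\kappa$. When $4\alpha\le\kappa$,
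$$\alpha-g\le\xi(e^{2\alpha}-1)\le2\alpha e^{2\alpha-\kappa}\le2\alpha e^{-\kappa/2}\le4\alpha/\kappa .$$
Finally, $\alpha\le\kappa/2+1/5\le\kappa$ because $\kappa\ge\ln2$. ■

## 4. A Matrix Built from Twin Examples

Fix $\rho\in(0,1)$, a number $0<\eta\le(1-\rho)/12$, and a rational $b\in[\rho+\eta,\rho+2\eta]$. Let $N$ and $L$ be positive integers, to be chosen later, with $e^{-\eta^2N/2}\le\eta$.

**Rows.** The set of *sites* is
$$\mathcal A=\Big\{(z,\ell)\in\{-1,1\}^N\times\{1,\dots,L\}:\ \sum_kz_k\ge\rho N\Big\}.$$
We call $\ell$ the *layer* of the site. Two sites are *$k$-neighbors* if they lie in the same layer and differ exactly in $z_k$. Each site $a$ carries two *twin* examples $(a,+)$ and $(a,-)$. These examples form the set $X$ of rows.

Let $P$ be the distribution on $\{-1,1\}^N\times\{1,\dots,L\}$ under which all coordinates are independent, each $z_k$ has mean $b$, and $\ell$ is uniform. By Hoeffding's inequality,
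$$P(\mathcal A^c)\le e^{-\eta^2N/2}\le\eta. \tag{2}$$
Let $u=P(\,\cdot\mid\mathcal A)$, and extend $u$ to $X$ by $u(a,\pm)=u(a)/2$. Each layer has $u$-measure $1/L$.

**Columns.** We regard a column as a function $h:X\to\{-1,1\}$, equal to $1$ on the correctly classified examples. Put
$$\bar h(a)=\tfrac12\big(h(a,+)+h(a,-)\big)\in\{-1,0,1\}.$$
We say that $h$ *splits* $a$ if $\bar h(a)=0$; in effect, $h$ abstains there. The columns of the matrix $\mathbf M_0$ are all functions $h$ for which there exist a *direction* $k$ and a set $R$ of *free layers* such that:

- **(H1)** $\bar h(a)=-\bar h(a')$ whenever $a$ and $a'$ are $k$-neighbors in a layer outside $R$;
- **(H2)** $|R|\le\eta L\cdot u\{\bar h=0\}$.

For each column we fix one such pair $(k,R)$. Condition (H2) is the reward mentioned in the introduction: by splitting sites, a column earns layers on which (H1) is waived. The set of columns is closed under negation.

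**Lemma 3** *Let $Q$ be defined like $P$, but with arbitrary means $q_1,\dots,q_N$. Let $\Gamma\subseteq\mathcal A$ satisfy $Q(\Gamma)\ge1-\eta$. Then every column $h$ with direction $k$ satisfies*
$$\mathbb E_Q[\bar h\mid\Gamma]\le|q_k|+3\eta .$$

**Proof** In each layer outside $R$, (H1) lets us extend $\bar h$ to a function on the whole cube that is odd in $z_k$ and bounded by $1$. This function is $z_k$ times a function of the other coordinates, so its mean in that layer is at most $|q_k|$. In the layers of $R$, extend $\bar h$ by zero. These layers have probability at most $\eta$, by (H2). Hence $\mathbb E_Q\bar h\le|q_k|+\eta$. Conditioning on an event of probability at least $1-\eta$ changes the mean of a $[-1,1]$-valued function by at most $2\eta$. ■

Taking $Q=P$ and $\Gamma=\mathcal A$ shows that every column has $\mathbb E_uh\le\rho+5\eta\le(1+\rho)/2$. Since $\mathbb E_uh\ge1-2u\{\bar h\le0\}$, we obtain
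$$u\{\bar h\le0\}\ge(1-\rho)/4. \tag{3}$$
Each function $z_k$ is a column, with $R=\emptyset$. The uniform vote over these $N$ columns has margin at least $\rho$ by the definition of $\mathcal A$. Therefore
$$\rho\le\rho(\mathbf M_0)\le\rho+5\eta<1. \tag{4}$$

## 5. The Weak Learning Algorithm Keeps the Weights Spread Out

In this section and the next, consider a $\delta$-run on $\mathbf M_0$ with
$$\delta=\min\{\rho/5,\ 1/(2L)\}.$$
Write $h_t$ for the column selected at iteration $t$. The *depth* of a site is
$$v_t(a)=\frac12\sum_{\sigma=\pm}\ln\frac{u(a,\sigma)}{d_t(a,\sigma)}.$$
A deep site is one whose twins are light in geometric mean. Directly from the definitions,
$$2\sqrt{d_t(a,+)\,d_t(a,-)}=u(a)e^{-v_t(a)}, \tag{5}$$
$$v_{t+1}(a)=v_t(a)+\alpha_t\bar h_t(a)-g_t. \tag{6}$$

By Lemma 2, a site with $\bar h_t(a)\le0$ loses at least $c\alpha_t$ in depth. We now show that this happens to almost every deep site. Put
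$$c_0=\ln(3/\eta),\qquad p=\frac3{\eta L}.$$
Call $a$ *exceptional* at iteration $t$ if $\bar h_t(a)=1$ and $v_t(a)>\kappa_t+c_0$.

**Lemma 4** *At every iteration, the exceptional sites have $u$-measure less than $p$.*

**Proof** Suppose they have measure at least $p$. Let $k$ and $R$ be the direction and free layers of $h_t$. Some layer $\ell^*$ carries at least $\xi_t/L$ of the error of $h_t$. The exceptional sites outside this layer have measure at least $p-1/L\ge 1/(\eta L)+1/L$, and each site has measure at most $1/L$. We can therefore choose a set $Y$ of them with
$$\frac1{\eta L}+\frac1L\le u(Y)\le\frac1{\eta L}+\frac2L\le p .$$
Form $h'$ from $h_t$ by three changes.

- Classify all of layer $\ell^*$ correctly.
- Split each $a\in Y$, misclassifying its lighter twin.
- If $a\in Y$ lies in a layer outside $R$ and has a $k$-neighbor in $\mathcal A$, split that neighbor as well.

Then $h'$ satisfies (H1) with direction $k$ and free layers $R\cup\{\ell^*\}$. The measure of the split sites has grown by at least $u(Y)-1/L\ge1/(\eta L)$, so (H2) holds too. Thus $h'$ is a column.

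The first change removes at least $\xi_t/L$ of error. The third adds none, because by (H1) both twins of such a neighbor were already misclassified. By (5), the second adds at most
$$\sum_{a\in Y}\tfrac12u(a)e^{-v_t(a)}\le\tfrac12\,p\,\xi_t\,\frac\eta3=\frac{\xi_t}{2L}.$$
So $h'$ has error at most $(1-\frac1{2L})\xi_t$. The selection rule now gives $\xi_t\le(1+\frac1{2L})(1-\frac1{2L})\xi_t$, which is impossible since $\xi_t>0$. ■

Lemma 4 acts as a restoring force, whatever the initial weights were. Its cumulative effect is as follows.

**Theorem 5** *There is a number $B>0$, depending only on $\rho$ and $\eta$, with the following property. For each $\omega\in(0,1)$ there are $L_0$ and $C$, depending only on $\rho,\eta,\omega$, such that if $L\ge L_0$, then for all $T$,*
$$\mathbb E_uv_{T+1}\le\eta s_T+C\Lambda, \tag{7}$$
$$\sum_{t\le T:\ u\{v_t>B\}>\omega}\alpha_t\le2\eta s_T+C\Lambda. \tag{8}$$

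Appendix A contains the proof. The essential point is that $B$ does not depend on $\omega$. We can make the set of deep sites as small as we like without changing the depth that defines it.

## 6. Spread-Out Weights Limit the Decrease of the Loss

With $B$ from Theorem 5, we now fix the remaining parameters. Put
$$W=\frac{B+1}\eta,\qquad\omega=\frac\eta2\exp\big(-2W-2\tanh^{-1}b\big).$$
Choose $N$ with $e^{-\eta^2N/2}\le\omega$, and choose $L\ge L_0$. Call iteration $t$ *spread* if $u\{v_t>B\}\le\omega$.

**Lemma 6** *Let $I$ be a finite interval of iterations whose first iteration is spread. Suppose that its steps, apart from the last one, sum to at most $W$. Then*
$$\sum_{t\in I}g_t\le B+1+\sum_{t\in I}\big(\psi_b(\alpha_t)+5\eta\alpha_t\big).$$

**Proof** Let $t_0$ be the first iteration of $I$. Let $\beta_k$ be the sum of the steps in $I$ taken on columns with direction $k$, and put $\tilde\beta_k=\min\{\beta_k,\tanh^{-1}b\}$. Treating the direction of the last step separately gives $\sum_k\tilde\beta_k\le W+\tanh^{-1}b$.

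Since $\mathbb E_Pe^{-\tilde\beta_kz_k}=e^{-\psi_b(\beta_k)}$, the formula
$$\ln\frac{Q(z,\ell)}{P(z,\ell)}=\sum_k\big(\psi_b(\beta_k)-\tilde\beta_kz_k\big) \tag{9}$$
defines a product distribution $Q$. Its means are $q_k=\tanh(\tanh^{-1}b-\tilde\beta_k)\ge0$. If $\tilde\beta_k\ne\beta_k$ then $q_k=0$, so in all cases
$$\beta_kq_k=\tilde\beta_kq_k. \tag{10}$$

Let $\Gamma=\{a\in\mathcal A:v_{t_0}(a)\le B\}$. By (2), the choice of $N$, and the fact that $t_0$ is spread, $P(\Gamma^c)\le2\omega$. The right side of (9) is at most $2\sum_k\tilde\beta_k$. The choice of $\omega$ therefore gives $Q(\Gamma^c)\le\eta$.

Put $F=\sum_{t\in I}\alpha_th_t$ and $\bar F=\sum_{t\in I}\alpha_t\bar h_t$. We apply the arithmetic-geometric mean inequality to each pair of twins, and then use (5) and the fact that $u\ge P$ on $\mathcal A$:
$$\begin{aligned}\prod_{t\in I}Z_t=\sum_{x\in X}d_{t_0}(x)e^{-F(x)}
&\ge\sum_{a\in\Gamma}u(a)e^{-v_{t_0}(a)-\bar F(a)}\\
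&\ge e^{-B}\,Q(\Gamma)\,\mathbb E_Q\big[e^{-\bar F-\ln(Q/P)}\bigm|\Gamma\big].\end{aligned}$$
Since $Q(\Gamma)\ge1/e$, Jensen's inequality yields
$$\sum_{t\in I}g_t\le B+1+\mathbb E_Q[\bar F\mid\Gamma]+\mathbb E_Q[\ln(Q/P)\mid\Gamma].$$

By Lemma 3, the first expectation is at most $\sum_k\beta_k(q_k+3\eta)$. Conditioning on $\Gamma$ moves the mean of each $z_k$ by at most $2\eta$, so the second is at most $\sum_k\big(\psi_b(\beta_k)-\tilde\beta_kq_k+2\eta\beta_k\big)$. The terms containing $q_k$ cancel by (10). Finally, subadditivity gives $\sum_k\psi_b(\beta_k)\le\sum_{t\in I}\psi_b(\alpha_t)$. ■

The distribution $Q$ is chosen after the columns and steps in $I$ are known. This is why the rule that produced them plays no role.

## 7. One Matrix Is a Worst Case for Every Initial Condition

We can now prove the main theorem.

**Theorem 7** *Let $0<\rho<1$ and $0<\varepsilon\le1$. There exist a finite sign matrix $\mathbf M$ and constants $\delta>0$ and $C$ with the following properties.*

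- *The columns of $\mathbf M$ are closed under negation, and $\rho\le\rho(\mathbf M)\le\rho+\varepsilon$.*
- *Every $\delta$-run on $\mathbf M$ satisfies, for all $T$,*
$$\mu_T\le\bar\mu_T\le\frac{\sum_{t\le T}\psi_\rho(\alpha_t)}{s_T}+\varepsilon+\frac{C\Lambda}{s_T}.$$

**Proof** Take $\eta=\varepsilon(1-\rho)/12$, and choose the other parameters as in Sections 4–6. First consider a $\delta$-run on $\mathbf M_0$. Below, $C$ denotes constants that depend only on $\rho$ and $\varepsilon$.

Scan the iterations $1,\dots,T$ in order. If the current iteration is not spread, skip it. If it is spread, begin an interval there. End the interval as soon as its steps sum to more than $W$, or at $T$ if that comes first, and resume the scan after it.

Lemma 6 applies to each interval, and there are at most $s_T/W+1$ intervals. Each skipped iteration has $g_t\le\alpha_t$, and by (8) the skipped steps sum to at most $2\eta s_T+C\Lambda$. Since $(B+1)/W=\eta$,
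$$\sum_{t\le T}g_t\le\sum_{t\le T}\psi_b(\alpha_t)+8\eta s_T+C\Lambda .$$

Now sum (6) over $t$ and average over $u$. The quantity $\mathbb E_uv_1$ is the relative entropy of $u$ with respect to $\mathbf d_1$, so it is nonnegative. Using (7),
$$\sum_{t\le T}\alpha_t\,\mathbb E_uh_t=\sum_{t\le T}g_t+\mathbb E_uv_{T+1}-\mathbb E_uv_1\le\sum_{t\le T}\psi_b(\alpha_t)+9\eta s_T+C\Lambda .$$
Because $\tanh$ is $1$-Lipschitz, (1) gives
$$\psi_b(\alpha)-\psi_\rho(\alpha)\le\alpha\,(\tanh^{-1}b-\tanh^{-1}\rho)\le\frac{2\eta\alpha}{1-b}\le\frac{3\eta\alpha}{1-\rho}.$$
As $9\eta+3\eta/(1-\rho)\le\varepsilon$, we conclude that
$$\sum_{t\le T}\alpha_t\,\mathbb E_uh_t\le\sum_{t\le T}\psi_\rho(\alpha_t)+\varepsilon s_T+C\Lambda. \tag{11}$$

It remains to replace $u$ by the uniform distribution. We use identically classified examples, as in Section 6 of Rudin et al. (2004) and in Wang (2026). The numbers $u(x)$ are rational; let $m$ be a common denominator. Form $\mathbf M$ by repeating row $x$ of $\mathbf M_0$ exactly $m\,u(x)$ times. This leaves the maximum margin unchanged, so (4) gives the first claim.

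Adding up the weights of the copies turns any $\delta$-run on $\mathbf M$ into a $\delta$-run on $\mathbf M_0$, with the same columns and steps and with no larger $\Lambda$. The left side of (11) is then $s_T\bar\mu_T$. ■

Comparing Theorem 7 with Lemma 1, every run on $\mathbf M$ with $s_T\to\infty$ has margin within $\varepsilon+o(1)$ of $\sum_{t\le T}\psi_\rho(\alpha_t)/s_T$. For AdaBoost itself we obtain the statement in the introduction.

**Theorem 8** *On the matrix of Theorem 7, for every positive initial weighting and every way of breaking ties, optimal AdaBoost satisfies*
$$\Upsilon(\rho)-\frac{\Lambda}{\rho T}\le\mu_T\le\bar\mu_T\le\Upsilon(\rho)+\varepsilon+\frac{C\Lambda}{\rho T}\qquad\text{for all }T.$$

**Proof** Each step is at least $\tanh^{-1}\rho\ge\rho$. Hence $s_T\ge\rho T$ and $\psi_\rho(\alpha_t)=\Upsilon(\rho)\tanh^{-1}\rho\le\Upsilon(\rho)\alpha_t$. Apply Lemma 1 and Theorem 7. ■

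For example, $\Upsilon(3/8)=0.192\ldots$. There is thus a matrix with maximum margin at least $3/8$ on which every trajectory eventually has margin below $0.2$, compared with $1/3$ for some trajectories of the $8\times8$ example. Taking $\varepsilon=\rho^2$ and $\rho\to0$ brings the ratio to the maximum margin down to $1/2$, again for all trajectories.

Theorem 8 has three further consequences.

- **Averaging runs does not help.** The mean margin is linear in the normalized coefficient vector. Hence any convex combination of the outputs of sufficiently long AdaBoost runs has margin at most $\Upsilon(\rho)+2\varepsilon$.
- **Almost all examples are affected.** By Markov's inequality, all but a fraction $\sqrt\varepsilon+o(1)$ of the examples have margin at most $\Upsilon(\rho)+\sqrt\varepsilon$. A maximum margin classifier gives every example margin at least $\rho$.
- **Decision stumps suffice.** Label each twin $(a,\sigma)$ by $y=\sigma$, and give it one binary feature $y\,h(a,\sigma)$ for each column $h$. The stumps on these features produce exactly the columns of $\mathbf M$. This includes the two constant classifiers, which split every site.

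The tolerance $\delta$ also lets us transfer the asymptotic upper bound to the logistic loss; see Appendix B.

## 8. Which Step Size Schedules Maximize the Margin

Fix a schedule $\theta_t\in(0,1]$ with $\sum_t\theta_t=\infty$. A run *follows* the schedule if $\alpha_t=\min\{\theta_t,\tanh^{-1}r_t\}$. Condition 3 below is the familiar sufficient condition from mirror descent (see Freund, Grigas and Mazumder, 2013). Theorem 7 shows that it is necessary, even if the initial weights may be tailored to the matrix.

**Theorem 9** *The following are equivalent.*

1. *On every matrix, every run following the schedule has $\mu_T\to\rho(\mathbf M)$.*
2. *On every matrix, some run following the schedule has $\mu_T\to\rho(\mathbf M)$.*
3. *$\sum_{t\le T}\theta_t^2\big/\sum_{t\le T}\theta_t\to0$.*

**Proof** Clearly 1 implies 2.

Assume 2, and take the matrix of Theorem 7 with $\rho=\tanh1$. Here $\tanh^{-1}r_t\ge1$, so $\alpha_t=\theta_t$. The derivative of $\tanh$ is at least $1-\rho^2$ on $[0,1]$, so (1) gives $\psi_\rho(\theta_t)\le\rho\theta_t-(1-\rho^2)\theta_t^2/2$. Applying Theorem 7 to a run with $\mu_T\to\rho(\mathbf M)\ge\rho$, we find
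$$\limsup_{T\to\infty}\frac{\sum_{t\le T}\theta_t^2}{\sum_{t\le T}\theta_t}\le\frac{2\varepsilon}{1-\rho^2}.$$
Since $\varepsilon$ is arbitrary, 3 follows.

Assume 3, and put $\rho=\rho(\mathbf M)$. Then $\rho\theta_t\le\alpha_t\le\theta_t$, so $s_T\to\infty$ and $\sum_{t\le T}\alpha_t^2/s_T\to0$. By (1), $\psi_\rho(\alpha)\ge\rho\alpha-\alpha^2/2$. Lemma 1 now gives 1. ■

## 9. Conclusions

AdaBoost's failure to maximize the margin can be a property of the matrix alone. On our matrix, no initial weighting, tie-breaking rule or averaging of long runs improves appreciably on the general guarantee. Shortening the steps helps by the amount that the standard analysis predicts, up to $\varepsilon$.

The construction is large. For fixed $\rho$, our parameters allow $\exp(O(\varepsilon^{-4}))$ distinct rows, with far more columns, and the tolerance $\delta$ is exponentially small. How small can a matrix be if AdaBoost fails on it from every initial condition? Can its size be polynomial in $1/\varepsilon$? And does a single worst case exist for rules that step well beyond the line search?

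## Appendix A. Proof of Theorem 5

Recall that $c=\rho/5$ and $c_0=\ln(3/\eta)$. Define, in this order,
$$\zeta=\frac{\eta c^2(1-\rho)}{24},\qquad D=\frac4\zeta+c_0+1,\qquad\tau=\frac{32}{1-\rho},$$
$$K=4(D+\ln\tau),\qquad D^*=K+c_0+1,\qquad B=D^*+2K .$$
These depend only on $\rho$ and $\eta$. Choose $L_0$ so that $p\le\min\{\zeta,\ \eta c\omega/6\}$ whenever $L\ge L_0$.

Call iteration $t$ *wild* if $\kappa_t>K$, and *tame* otherwise. By Lemma 2, a tame iteration has $\alpha_t\le K$. By (6) and Lemma 2, depths change as follows:

- If $\bar h_t(a)\le0$, the depth of $a$ falls by at least $c\alpha_t$.
- If $\bar h_t(a)=1$, it grows by at most $\min\{\alpha_t,\,1,\,4\alpha_t/\kappa_t\}$.

All sums below are restricted to $t\le T$.

**Step 1: the mean depth grows slowly.** Let $\Phi_t=\mathbb E_u(v_t-D)_+$, so that $\Phi_1\le\Lambda$. Only sites with $\bar h_t=1$ can increase $\Phi_t$.

If $\kappa_t>4/\zeta$, these sites add at most $\zeta\alpha_t$. If $\kappa_t\le4/\zeta$, those that are not exceptional have $v_{t+1}\le\kappa_t+c_0+1\le D$ and add nothing. The exceptional ones add at most $p\alpha_t\le\zeta\alpha_t$, by Lemma 4.

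In either case the sites with $\bar h_t=1$ add at most $\zeta\alpha_t$. Hence $\mathbb E_uv_{T+1}\le D+\Lambda+\zeta s_T$, which proves (7).

**Step 2: wild iterations are rare.** Let $t$ be wild. By Markov's inequality, the examples with $d_t(x)>\tau u(x)$ have $u$-measure at most $1/\tau$. So do the misclassified examples with $d_t(x)>\tau\xi_tu(x)$. The sites containing an example of either kind have measure at most $4/\tau=(1-\rho)/8$.

By (3), there remains a set of sites of measure at least $(1-\rho)/8$ that have $\bar h_t\le0$ and contain no such example. At each of them, one twin is misclassified and has $d_t/u\le\tau\xi_t$, while the other has $d_t/u\le\tau$. Therefore
$$v_t-D\ge\frac{\kappa_t}2-\ln\tau-D\ge\frac{\kappa_t}4\ge\frac{\alpha_t}4\ge c\alpha_t .$$
So $(v_t-D)_+$ falls by at least $c\alpha_t$ at each of these sites. Together with Step 1, this shows that for every $t$,
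$$\Phi_{t+1}\le\Phi_t+\zeta\alpha_t-\frac{c(1-\rho)}8\,\alpha_t\,\mathbf 1_{\{t\text{ wild}\}} .$$
Summing, and using $\Phi_{T+1}\ge0$ and the definition of $\zeta$, we get
$$\sum_{t\text{ wild}}\alpha_t\le\frac{\eta c}3s_T+C\Lambda. \tag{12}$$

**Step 3: few sites lie far beyond a moving threshold.** Put $D_1=D^*$ and
$$D_{t+1}=\begin{cases}D_t+\alpha_t&\text{if $t$ is wild},\\ \max\{D^*,\ D_t-c\alpha_t/2\}&\text{if $t$ is tame.}\end{cases}$$
Let $\Phi'_t=\mathbb E_u(v_t-D_t)_+$ and $Y_t=\{a:v_t(a)>D_t+K\}$. Again $\Phi'_1\le\Lambda$. In a wild iteration $\Phi'_t$ does not increase. In a tame iteration there are three kinds of site.

- A non-exceptional site with $\bar h_t=1$ has $v_{t+1}\le K+c_0+1\le D_{t+1}$, so it contributes nothing to $\Phi'_{t+1}$. It does not belong to $Y_t$.
- At an exceptional site, $v_t-D_t$ grows by at most $2\alpha_t$. These sites have measure less than $p$.
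- At a site with $\bar h_t\le0$, $v_t-D_t$ falls by at least $c\alpha_t/2$. If the site is in $Y_t$, then $(v_t-D_t)_+$ also falls by at least $c\alpha_t/2$, because $\alpha_t\le K$.

Thus, for tame $t$,
$$\Phi'_{t+1}\le\Phi'_t+2p\alpha_t-\frac{c\alpha_t}2\big(u(Y_t)-p\big)\le\Phi'_t+3p\alpha_t-\frac c2\,\alpha_t\,u(Y_t).$$
Summing gives
$$\sum_{t\text{ tame},\ u(Y_t)>\omega}\alpha_t\le\frac{6p\,s_T+2\Lambda}{c\,\omega}\le\eta s_T+C\Lambda. \tag{13}$$

**Step 4: the threshold is usually near $D^*$.** In a tame iteration with $D_t>D^*+K$, the threshold falls by exactly $c\alpha_t/2$. It rises only in wild iterations, and $D_{T+1}\ge D_1$. Hence
$$\sum_{t\text{ tame},\ D_t>D^*+K}\alpha_t\le\frac2c\sum_{t\text{ wild}}\alpha_t. \tag{14}$$

An iteration that appears on the left of none of (12), (13) and (14) has $D_t+K\le B$ and $u(Y_t)\le\omega$. It therefore satisfies $u\{v_t>B\}\le\omega$. Since $(1+2/c)\,\eta c/3\le\eta$, the three sums total at most $2\eta s_T+C\Lambda$. This proves (8). ■

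## Appendix B. The Logistic Loss

*Logistic boosting* is greedy coordinate descent with exact line search on $\sum_id_{1,i}\ln\big(1+e^{-(\mathbf M\boldsymbol\lambda)_i}\big)$. Writing $\mathbf w_t=\mathbf M\boldsymbol\lambda_t$, it selects a column of largest edge under weights proportional to $d_{1,i}/(1+e^{w_{t,i}})$. Its asymptotic agreement with boosting under the exponential loss is well known (see Telgarsky, 2013); we include the short argument needed here.

**Theorem 10** *On the matrix of Theorem 7, logistic boosting satisfies $\limsup_T\bar\mu_T\le\Upsilon(\rho)+\varepsilon$, for every positive $\mathbf d_1$ and every way of breaking ties.*

**Proof** Let $G_t=\sum_id_{1,i}/(1+e^{w_{t,i}})$. Along the selected coordinate, the loss has derivative at most $-\rho G_t$ at $0$, and second derivative at most $3G_t$ on $[0,1]$. A step of length $\rho/3$ would lower it by at least $\rho^2G_t/6$, and the line search does no worse. Hence $\sum_tG_t<\infty$, and so $\min_iw_{t,i}\to\infty$.

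Let $d_{t,i}\propto d_{1,i}e^{-w_{t,i}}$, and let $\xi_t$ and $r_t$ be the error and edge of the selected column under $\mathbf d_t$. The normalized logistic weights are $(1+o(1))d_{t,i}$, uniformly in $i$. So $\xi_t$ is within a factor $1+o(1)$ of the smallest error under $\mathbf d_t$, and $r_t\ge\rho-o(1)$.

After the line search, the correctly and incorrectly classified examples carry equal logistic weight. This gives $(1-\xi_t)e^{-\alpha_t}=(1+o(1))\,\xi_te^{\alpha_t}$, that is, $\alpha_t=\tanh^{-1}r_t+o(1)$.

From some iteration on, the sequence is therefore a $\delta$-run, with $\alpha_t\ge\tanh^{-1}\rho-o(1)$. It follows that $s_T\to\infty$ and $\psi_\rho(\alpha_t)\le(\Upsilon(\rho)+o(1))\alpha_t$. Apply Theorem 7 to this tail; the finitely many earlier iterations do not affect the limit superior. ■
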